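# Networked Control and Mean Field Problems Beyond Square-Root Dominance: Sharp Conditions for Selfish Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how much coupling a controller needs in order to outperform selfish control in a large population. There are $n$ decoupled, nonidentical agents with scalar signals and uniformly bounded Youla factors. The cost measures deviations from the average, and the Youla parameter is $\alpha$-column diagonal dominant with bounded diagonal entries. Khatana et al. proved that selfish control is asymptotically $\mathcal H_\infty$ optimal for $\alpha=o(\sqrt n)$ and suggested that this rate is tight. We show that $\alpha=o(n)$ suffices, through a finite-$n$ bound that is attained. If the actuation factors are uniformly bounded away from zero on the unit circle, optimality holds for every choice of the other factors exactly when $\alpha=o(n)$ or the actuation factors satisfy a divergence condition that we call rigidity. For agents sampled independently from a compactly supported law, we find the almost sure limits of the optimal $\mathcal H_\infty$ and scaled $\mathcal H_2$ costs whenever $\alpha/n$ has a finite limit, and also for $\alpha/n\to\infty$ if the agents are nonsingular.

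*Index Terms:* Decentralized control, mean field control, model matching, Hardy spaces.

## I. Introduction

A basic question in networked control is whether communication among agents improves their collective performance. We consider $n$ dynamically decoupled agents whose common objective is to keep each output near the population average. A *selfish* agent ignores the average and minimizes its own closed-loop norm from its own measurement. We ask when this is socially optimal for large $n$, and what the optimal cost is when it is not.

Mean Field (MF) methods [2], [3] obtain decentralized strategies from a limiting description of the aggregate, usually in state space. In the input-output setting, Voulgaris and Elia [4] showed that selfish control is socially optimal for identical agents under several norms. Subsequent work, described in [1, Sec. I], treated nonidentical agents under a uniform bound on the collective map. The closest result to ours is that of Khatana, Wang, Voulgaris, Elia and Hovakimyan [1]. They bound only the diagonal entries of the Youla parameter and require it to be $\alpha$-column diagonal dominant. They prove asymptotic optimality of selfish control for $\alpha=o(\sqrt n)$, and their simulations lead them to suggest that this condition is tight.

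This article shows that the transition occurs at $\alpha$ of order $n$ or later, and that for some populations it never occurs. We work in the model of [1], with scalar signals and uniformly bounded factors.

- The condition $\alpha=o(n)$ suffices and cannot be improved in general (Theorem 1). The same holds in $\mathcal H_2$ when the diagonal bounds are uniform (Theorem 3).
- Dominance can be dropped from the $\mathcal H_\infty$ problem, for all choices of the other factors, exactly when the actuation factors are *rigid*. If they are not rigid and are uniformly bounded away from zero on the circle, $\alpha=o(n)$ is necessary and sufficient (Theorem 2).
- For independent samples from a compactly supported law and $\alpha/n\to c$, the optimal costs converge almost surely to values given by scalar convex problems (Theorems 4 and 5). The case $c=\infty$ requires nonsingular agents.
- The 2-block problems need no dominance. Their relative gap is $O(1/n)$, and we find the best constant (Theorem 6).

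The mechanism is imitation. A disturbed agent is brought closer to the average if nearly all the others reproduce part of its response. This takes a coupling budget of order at least $n$, and a response that nearly all agents can generate. The latter requirement resembles the internal model principle for synchronization [5]. Our near-optimal Youla parameters are diagonal plus rank one, a structure found by Madjidian and Mirkin [6] in a different coordination problem. Rigidity extends the notion of an $H^2$-thick set studied by Thomas [7].

### A. Notations and Definitions

Systems are power series in the delay $\lambda$ with real coefficients, and *stable* means in $\mathcal H_\infty$ of the unit disk. We write $\|\cdot\|=\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the $\mathcal H_\infty$ and $\mathcal H_2$ norms, and $|\cdot|$ for the Euclidean norm. The index $p$ is $2$ or $\infty$. Relations between moduli hold almost everywhere on the unit circle unless stated otherwise. Let $x_+=\max\{x,0\}$, let $\mathbf 1$ be the vector of ones, and let $\mathbf T=I-\frac1n\mathbf 1\mathbf 1^\top$.

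We use three classical facts [8].

- **(F1)** For $|\lambda|<1$, $|f(\lambda)|\le\|f\|_2/\sqrt{1-|\lambda|^2}$. A bounded sequence in $\mathcal H_p$ has a subsequence that converges locally uniformly in the disk and weakly in $\mathcal H_2$. The norm $\|\cdot\|_p$ is lower semicontinuous under locally uniform convergence.
- **(F2)** A nonzero $f\in\mathcal H_2$ is nonzero almost everywhere on the circle, and its zeros $\zeta$ in the disk satisfy $\sum(1-|\zeta|)<\infty$. A function in $\mathcal H_2$ with bounded boundary values is stable.
- **(F3)** Let $\rho\ge0$ be a bounded even function of frequency with integrable logarithm. There is a stable (outer) $f$ with $|f|=\rho$ and $f(0)=\exp\frac1{2\pi}\int\log\rho\,d\omega$.

**Definition 1** ([1]). A stable $n\times n$ matrix $Q$ is *$\alpha$-column diagonal dominant* if $\sum_{i\ne j}\|Q_{ij}\|\le\alpha\|Q_{jj}\|$ for every $j$. We allow $\alpha\in[0,\infty]$, where $\alpha=\infty$ imposes no condition.

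**Definition 2.** For stable $U_1,U_2,\dots$ and $g\in\mathcal H_2$, let $d_i(g)=\inf_{r\in\mathcal H_\infty}\|g-U_ir\|_2$. The sequence $(U_i)$ is *rigid* if
$$\sum_{i=1}^\infty d_i(g)^2=\infty\qquad\text{for every nonzero }g\in\mathcal H_2 .$$

## II. Problem Setup

Agent $i$ has a scalar disturbance $w_i$, control $u_i$, measurement $y_i$ and regulated output $z_i$. As in [1], the closed loops of the first $n\ge2$ agents are parametrized by
$$\Phi=H-UQV: w\mapsto z,\qquad \Psi=\mathbf T\Phi .$$
Here $H,U,V$ are diagonal with stable scalar entries $H_i,U_i,V_i$, and $Q$ is a full stable matrix. We call the $U_i$ the *actuation factors*. The map $\Psi$ gives the deviations from the average. Its columns $\Psi_j$ satisfy $\|\Psi_j\|\le\|\Psi\|$ and $\sum_j\|\Psi_j\|_2^2=\|\Psi\|_2^2$.

Fix bounds $0<\gamma_j<\infty$ and a level $\alpha=\alpha_n$. Let $\mathcal Q^\alpha$ consist of the $\alpha$-column diagonal dominant $Q$ with $\|Q_{jj}\|\le\gamma_j$ for all $j$. The social and individual optimal costs are
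$$\psi_n=\inf_{Q\in\mathcal Q^\alpha}\|\Psi\|,\qquad m_j=\min_{\|q\|\le\gamma_j}\|H_j-U_jqV_j\| .$$
The minimum exists by (F1). Put $\mu_n=\max_{j\le n}m_j$ and $\mu^o=\sup_jm_j$. The norm of a matrix dominates those of its entries, so $\mu_n=\inf_{\mathcal Q^\alpha}\|\Phi\|$, in agreement with [1].

The *selfish controller* is the diagonal $Q$ formed from the individual minimizers. Since $\|\mathbf T\|=1$, its social cost lies between $\psi_n$ and $\mu_n$.

**Assumption 1.** There are positive constants with $\|H_i\|\le\gamma_h$, $\|U_i\|\le\gamma_u$ and $\|V_i\|\le\gamma_v$ for all $i$. We write $\kappa=\gamma_u\gamma_v$.

Our starting point is a variance decomposition. It separates the distance of agent $j$ from the others and the disagreement among those others. Define
$$\bar g_j=\frac1{n-1}\sum_{i\ne j}U_iQ_{ij},\qquad E_{ij}=(U_iQ_{ij}-\bar g_j)V_j\quad(i\ne j).$$

**Lemma 1.** *For every stable $Q$ and every $j$,*
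$$|\Psi_j|^2=\frac{n-1}{n}\,|\Phi_{jj}+\bar g_jV_j|^2+\sum_{i\ne j}|E_{ij}|^2. \tag{1}$$
*Consequently,*
$$\|\Phi_{jj}+\bar g_jV_j\|_p\le\sqrt{\tfrac n{n-1}}\,\|\Psi_j\|_p, \tag{2}$$
$$\|E_{ij}\|_p\le\|\Psi_j\|_p,\qquad\sum_{i\ne j}\|E_{ij}\|_2^2\le\|\Psi_j\|_p^2 . \tag{3}$$

*Proof.* Add $\bar g_jV_j\mathbf 1$ to column $j$ of $\Phi$ and call the result $x$. Then $\Psi_j=\mathbf Tx$ and $x_j=\Phi_{jj}+\bar g_jV_j$. The other entries are $x_i=-E_{ij}$, and they sum to zero. Thus $|\mathbf Tx|^2=|x|^2-|x_j|^2/n$, which is (1). Taking suprema or integrating gives (2) and (3). ∎

**Theorem 1.** *Under Assumption 1, for all $n\ge2$ and $\alpha<\infty$,*
$$\sqrt{1-\tfrac1n}\;\max_{j\le n}\Big(m_j-\frac{\kappa\gamma_j\alpha}{n-1}\Big)_+\le\psi_n\le\mu_n . \tag{4}$$
*If $\alpha=o(n)$, then $\psi_n\to\mu^o$ and the selfish controller is asymptotically optimal. There is a population for which the lower bound is an equality for all $n$ and $\alpha$, and for which $\psi_n\to\mu^o$ only if $\alpha=o(n)$.*

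*Proof.* For $Q\in\mathcal Q^\alpha$ we have $\|\Phi_{jj}\|\ge m_j$ and $\|\bar g_jV_j\|\le\kappa\gamma_j\alpha/(n-1)$. Hence (2) gives (4). If $\alpha=o(n)$, then $\liminf\psi_n\ge m_j$ for each fixed $j$, so $\psi_n\to\mu^o$.

For equality, take the constants $U_i=\gamma_u$, $V_i=\gamma_v$, $H_1=\gamma_h>\kappa\gamma_1$, and $H_i=0$ for $i>1$. Then $\mu^o=m_1=\gamma_h-\kappa\gamma_1>0$. Set
$$Q_{11}=\gamma_1,\qquad Q_{i1}=-t\ \ (i>1),\qquad t=\min\Big\{\frac{\alpha\gamma_1}{n-1},\frac{m_1}\kappa\Big\},$$
and let the other columns vanish. This $Q$ is feasible, and (1) gives $\|\Psi\|=\sqrt{1-1/n}\,(m_1-\kappa t)$. This equals the lower bound, and it tends to $m_1$ only if $\alpha=o(n)$. ∎

With $\alpha=0$, (4) shows that the best diagonal cost tends to $\mu^o$. So $\liminf\psi_n<\mu^o$ means that coupling beats every feasible decentralized controller by a fixed margin for infinitely many $n$. The next theorem identifies the actuation factors for which this can happen.

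**Theorem 2.** *Fix uniformly bounded $(U_i)$ and bounds $(\gamma_i)$. Call a sequence $(\alpha_n)$ selfish-optimal if $\psi_n\to\mu^o$ for all uniformly bounded $(H_i)$ and $(V_i)$.*

*(a) If $(U_i)$ is rigid, every sequence is selfish-optimal, including $\alpha_n\equiv\infty$.*

*(b) If $(U_i)$ is not rigid, there are finite numbers $A_n$ such that every selfish-optimal sequence satisfies $\alpha_n=o(A_n)$.*

*(c) If $|U_i|\ge\delta>0$ on the circle for all $i$, then $(\alpha_n)$ is selfish-optimal if and only if $\alpha_n=o(n)$ or $(U_i)$ is rigid.*

*Proof.* (a) Fix $j$. For each $n$, choose a feasible $Q$ with $\|\Psi\|\le\psi_n+1/n\le\gamma_h+1$, and put $f_n=\bar g_jV_j$. By (2), $(f_n)$ is bounded in $\mathcal H_\infty$. Take a subsequence along which $\psi_n$ tends to its lower limit, and along which $f_n\to f$ and $Q_{jj}\to q$ as in (F1). Then $\|q\|\le\gamma_j$.

For $i\ne j$ we have $d_i(f_n)\le\|E_{ij}\|_2$. Each $d_i$ is convex and continuous on $\mathcal H_2$, hence weakly lower semicontinuous. Therefore (3) gives, for every $M$,
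$$\sum_{i\le M,\ i\ne j}d_i(f)^2\le(\gamma_h+1)^2 .$$
Rigidity forces $f=0$. By (2) and (F1),
$$m_j\le\|H_j-U_jqV_j\|\le\liminf\psi_n .$$
Since $j$ is arbitrary and $\psi_n\le\mu^o$, the claim follows.

(b) There are a nonzero $g_0\in\mathcal H_2$ and stable $s_i$ with $\sum_i\|g_0-U_is_i\|_2^2<\infty$. Thus
$$R=\Big(\sum_i|g_0-U_is_i|^2\Big)^{1/2}$$
is square integrable on the circle. Some $U_j$ is nonzero, since otherwise the series would diverge. Fix such a $j$. By (F2), for some $\eta\in(0,1]$ the set
$$\Omega=\{|U_j|\ge\eta,\ \ |g_0|\ge\eta(1+R)\}$$
has positive measure. By (F3), there are stable $f$ and $V_j$ with
$$|f|=\frac1{\max\{|g_0|,\eta(1+R)\}},\qquad |V_j|=\min\Big\{1,\frac\eta{|U_j|}\Big\}.$$
Put $\chi=fg_0$, $g=U_j\chi$ and $r_i=U_jfs_i$. These functions are stable by (F2). We have $|\chi|\le1$ and $|U_jV_j|\le\eta$, with equality in both on $\Omega$. Since $g-U_ir_i=U_jf(g_0-U_is_i)$ and $|f|R\le1/\eta$,
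$$\sum_i|(g-U_ir_i)V_j|^2\le1,\qquad |U_ir_i|\le\gamma_u(1+1/\eta). \tag{5}$$

Set $H_j=2\gamma_jgV_j$, and $H_i=0$, $V_i=1$ for $i\ne j$. If $\|q\|\le\gamma_j$, then on $\Omega$
$$|H_j-U_jqV_j|=\eta\,|2\gamma_j\chi-q|\ge\eta\gamma_j .$$
Hence $\mu^o\ge\eta\gamma_j$.

Let $A_n=n+\sum_{i\le n}\|r_i\|$, and suppose that $\alpha_n\ge\varepsilon A_n$ for some $\varepsilon>0$ and infinitely many $n$. For those $n$, take
$$Q_{jj}=\gamma_j\chi,\qquad Q_{ij}=-tr_i\ \ (i\ne j),\qquad t=\gamma_j\min\{\varepsilon,\eta^2/2\},$$
with all other columns zero. This $Q$ is feasible because $\|\chi\|=1$. Only column $j$ of $\Phi$ is nonzero, and its entries are $\Phi_{jj}=\gamma_jgV_j$ and $\Phi_{ij}=tU_ir_iV_j$. Subtracting $tgV_j\mathbf 1$ from that column does not change $\Psi$. By (5),
$$\|\Psi\|^2\le(\gamma_j-t)^2\eta^2+t^2\le\eta^2\gamma_j^2-\eta^2\gamma_jt .$$
Since $t>0$ does not depend on $n$, we get $\liminf\psi_n<\mu^o$.

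(c) Sufficiency follows from Theorem 1 and (a). If $(U_i)$ is not rigid, (5) gives $\|r_i\|\le\gamma_u(1+1/\eta)/\delta$. Thus $A_n=O(n)$, and (b) gives necessity. ∎

**Remark 1.** Diverse nonminimum-phase zeros produce rigidity. Let $Z$ be the set of points of the open disk each of whose neighborhoods contains a zero of $U_i$ for infinitely many $i$. If $U_i(\zeta)=0$, then $d_i(g)^2\ge(1-|\zeta|^2)|g(\zeta)|^2$ by (F1). So $\sum_i d_i(g)^2<\infty$ forces $g$ to vanish on $Z$. By (F2), $(U_i)$ is rigid whenever $\sum_{\zeta\in Z}(1-|\zeta|)=\infty$. An example is $U_i=\lambda-\zeta_i$ with $(\zeta_i)$ dense in a subinterval of $(-1,1)$, however short. In contrast, factors with a nonzero common stable multiple are never rigid.

### A. (Scaled) $\mathcal H_2$ Case

Define
$$\psi_{2,n}=\inf_{Q\in\mathcal Q^\alpha}\frac{\|\Psi\|_2}{\sqrt n},\qquad m_{2,j}=\min_{\|q\|\le\gamma_j}\|H_j-U_jqV_j\|_2,\qquad \mu_{2,n}^2=\frac1n\sum_{j\le n}m_{2,j}^2 .$$

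**Theorem 3.** *Suppose Assumption 1 holds and $\gamma_j\le\gamma_Q$ for all $j$. For $n\ge2$ and $\alpha<\infty$,*
$$\sqrt{1-\tfrac1n}\,\Big(\mu_{2,n}-\frac{\kappa\gamma_Q\alpha}{n-1}\Big)_+\le\psi_{2,n}\le\mu_{2,n}.$$
*In particular, $\mu_{2,n}-\psi_{2,n}\to0$ if $\alpha=o(n)$. For some population the lower bound is always attained and $\alpha=o(n)$ is necessary.*

*Proof.* The individual minimizers give the upper bound. For feasible $Q$, (2) gives
$$m_{2,j}\le\sqrt{\tfrac n{n-1}}\,\|\Psi_j\|_2+\frac{\kappa\gamma_Q\alpha}{n-1}.$$
Taking the root mean square over $j$ gives the lower bound, and convergence follows from $\mu_{2,n}\le\gamma_h$. For equality, use the example of Theorem 1 with $H_j=\gamma_h$ and $\gamma_j=\gamma_Q$ for every $j$, and repeat its construction in every column. ∎

## III. Linear and Superlinear Dominance

We now compute the optimal cost when $\alpha/n$ need not vanish. This requires a model for the composition of the population.

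**Assumption 2.** The types $\theta_i=(H_i,U_i,V_i,\gamma_i)$ are independent samples from a probability law $P$ on a compact set $\Theta\subset\mathcal H_\infty^3\times(0,\infty)$, in the norm topology, and $\Theta$ is the support of $P$.

This implies Assumption 1, with constants valid on all of $\Theta$. It covers finitely many types, as well as factors that depend continuously on parameters in a compact set. In this section $\theta=(H,U,V,\gamma)$ denotes a single scalar type. The population is *nonsingular* if, for some $\delta>0$, $|U|\ge\delta$ and $|V|\ge\delta$ on the circle for all $\theta\in\Theta$.

Let $\|g/U\|_p$ be the least norm of an $r\in\mathcal H_p$ with $Ur=g$, and let it be $\infty$ if there is none. We denote the minimizer by $g/U$. By (F1), this quantity is lower semicontinuous in $U$, hence measurable. The average effort needed to imitate a stable $g$ is
$$N(g)=\int\|g/U\|\,dP\in[0,\infty].$$
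The function $N$ is convex and positively homogeneous, and $\|g\|\le\gamma_uN(g)$.

For $0\le c<\infty$, consider the convex problem in two stable scalar unknowns
$$\nu_p(\theta,c)=\inf\big\{\|H-(Uq-g)V\|_p:\ \|q\|\le\gamma,\ N(g)\le c\gamma\big\}. \tag{6}$$
Put $\nu_p(\theta,\infty)=\inf_{c<\infty}\nu_p(\theta,c)$, and
$$L_\infty(c)=\sup_{\theta\in\Theta}\nu_\infty(\theta,c),\qquad L_2(c)=\Big(\int\nu_2(\theta,c)^2\,dP\Big)^{1/2}.$$

For finite $c$, (6) is the infimum of
$$J_p(\theta,c;\hat q,\hat g)=\|H-\gamma(U\hat q-c\hat g)V\|_p$$
over the fixed set $\mathcal B=\{(\hat q,\hat g):\|\hat q\|\le1,\ N(\hat g)\le1\}$. Since $\mathcal B$ is bounded, these functions of $(\theta,c)$ have a common Lipschitz constant on each compact set $\Theta\times[0,k]$. Hence $\nu_p$ is continuous on $\Theta\times[0,\infty)$, $L_p$ is continuous on $[0,\infty)$, and $\nu_p(\cdot,\infty)$ is upper semicontinuous. Choosing near-minimizers on a finite net also gives, for each integer $k\ge1$, a finite nonrandom set $\mathcal B_k\subset\mathcal B$ with
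$$\min_{\mathcal B_k}J_p\le\nu_p+1/k\quad\text{on }\Theta\times[0,k],\qquad p=2,\infty. \tag{7}$$

By the strong law of large numbers and the separability of $C(\Theta)$, with probability one
$$\frac1n\sum_{i\le n}F(\theta_i)\to\int F\,dP \tag{8}$$
holds simultaneously for all continuous $F$, for $F=\nu_2(\cdot,\infty)^2$, and for the countably many functions $F(\theta)=\|\hat g/U\|$ with $(\hat q,\hat g)\in\bigcup_k\mathcal B_k$. We fix such a realization for the rest of the section. In it, $(\theta_i)$ is dense in $\Theta$. Since $N(g)=0$ only for $g=0$, we have $\mu^o=L_\infty(0)$ and $\mu_{2,n}\to L_2(0)$.

The first lemma assembles scalar solutions into a network controller. It also deals with the fact that Definition 1 involves $\|Q_{jj}\|$ rather than $\gamma_j$.

**Lemma 2.** *Suppose that, for all $i,j\le n$, $\|q_j\|\le\gamma_j$, the quotient $g_j/U_i$ is stable, and $\sum_{i\le n}\|g_j/U_i\|\le\alpha\gamma_j$. Then some $Q\in\mathcal Q^\alpha$ gives*
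$$\Psi=\mathbf T\operatorname{diag}\big(H_j-(U_jq_j-g_j)V_j\big)_{j\le n}.$$

*Proof.* For $\tau\in[0,1]$, define column $j$ by
$$Q_{jj}=q_j-\tau\,g_j/U_j,\qquad Q_{ij}=(1-\tau)\,g_j/U_i\quad(i\ne j).$$
Column $j$ of $\Phi$ then equals that of the stated diagonal matrix minus $(1-\tau)g_jV_j\mathbf 1$, and $\mathbf T$ removes the latter term. Choose the largest $\tau\in[0,1]$ with $\|Q_{jj}\|\le\gamma_j$. It exists because $\tau=0$ qualifies. If $\tau=1$, the off-diagonal entries vanish. Otherwise $\|Q_{jj}\|=\gamma_j$ by continuity, and the hypothesis gives dominance. ∎

The second lemma shows that no column can asymptotically do better than (6), even if imitation is only approximate.

**Lemma 3.** *Let $\alpha_n/n\to c\in[0,\infty]$, with the population nonsingular if $c=\infty$. Along any subsequence of $n$, take $Q\in\mathcal Q^{\alpha_n}$ and indices $j=j_n\le n$ with $\theta_{j_n}\to\theta$. Then*
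$$\liminf\|\Psi_{j_n}\|_p\ge\nu_p(\theta,c).$$

*Proof.* We may assume that $\|\Psi_j\|_p\to\ell<\infty$ and $\|\Psi_j\|_p\le C$. Write $r_i=Q_{ij}$ and $\operatorname{av}=\frac1{n-1}\sum_{i\ne j}$.

*Step 1: a bound on the effort.* We find $s\in\{2,\infty\}$ and $B<\infty$ such that
$$\limsup\ \operatorname{av}\|r_i\|_s\le B. \tag{9}$$
If $c<\infty$, dominance gives (9) with $s=\infty$ and $B=c\gamma$. If $c=\infty$, take $s=p$. By (2), $\|\bar g_jV_j\|_p$ is bounded. By (3) and nonsingularity, $\delta^2\|r_i\|_p\le C+\|\bar g_jV_j\|_p$. So (9) holds again.

*Step 2: a limit pair.* By (9), $\bar g_j$ is bounded in $\mathcal H_s$. Along a further subsequence, $Q_{jj}\to q$ and $\bar g_j\to g\in\mathcal H_s$ locally uniformly. By (2) and (F1),
$$\|q\|\le\gamma,\qquad\|H-(Uq-g)V\|_p\le\ell. \tag{10}$$
If $V=0$, then $\nu_p(\theta,c)=\|H\|_p\le\ell$ and we are done. Assume $V\ne0$.

*Step 3: the effort bound passes to the limit.* Let $[f]=\max_{|\lambda|\le1/2}|f(\lambda)|$, so that $[f]\le2\|f\|_2$. Write
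$$(U_ir_i-g)V=E_{ij}+(U_ir_i-\bar g_j)(V-V_j)+(\bar g_j-g)V .$$
By (3) and the Cauchy–Schwarz inequality, $\operatorname{av}[E_{ij}]\le2C/\sqrt{n-1}$. The average of $[\cdot]$ of the second term tends to zero by (9) and $\|V-V_j\|\to0$. The third term tends to zero locally uniformly. Hence
$$\operatorname{av}[(U_ir_i-g)V]\to0. \tag{11}$$

For stable $W$ and integers $k\ge1$, define
$$\phi_k(W)=\inf_{r\in\mathcal H_s}\big\{\|r\|_s+k\,[(Wr-g)V]\big\}.$$
Taking $r=0$ shows that only $\|r\|_s\le k[gV]$ matters, so $\phi_k$ is bounded and Lipschitz. Using $r_i$ as a candidate for $\phi_k(U_i)$, we obtain from (8), (9) and (11)
$$\int\phi_k(U')\,dP(\theta')=\lim\ \operatorname{av}\phi_k(U_i)\le B .$$

The sequence $\phi_k(W)$ is nondecreasing and is at most $\|g/W\|_s$. Suppose its limit $a$ is finite. By (F1), near-minimizers have a subsequential limit $r$ with $\|r\|_s\le a$ and $[(Wr-g)V]=0$. Since $V\ne0$, analyticity gives $Wr=g$. Thus $\phi_k(W)\uparrow\|g/W\|_s$ in all cases, and monotone convergence yields
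$$\int\|g/U'\|_s\,dP(\theta')\le B. \tag{12}$$

*Step 4: conclusion.* If $s=\infty$, then (10) and (12) give $\ell\ge\nu_p(\theta,B/\gamma)\ge\nu_p(\theta,c)$.

The remaining case is $s=p=2$ and $c=\infty$. Let $f_k$ be the outer function with $|f_k|=1/\max\{1,|g|/k\}$. By (F3), $f_k(0)\to1$, so $\|1-f_k\|_2^2\le2-2f_k(0)\to0$. As $|f_k|\le1$, dominated convergence gives $f_kg\to g$ in $\mathcal H_2$. By (12), for $P$-almost every $\theta'$ the function $f_kg/U'$ lies in $\mathcal H_2$, and its modulus is at most $k/\delta$. Hence $f_kg$ is stable and $N(f_kg)\le k/\delta$. Using $(q,f_kg)$ in (6) and letting $k\to\infty$ gives $\nu_2(\theta,\infty)\le\ell$. ∎

### A. $\mathcal H_\infty$ Case

**Theorem 4.** *Under Assumption 2, with probability one, every sequence with $\alpha_n/n\to c\in[0,\infty)$ satisfies*
$$\lim_{n\to\infty}\psi_n=L_\infty(c).$$
*For a nonsingular population this also holds with $c=\infty$.*

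*Proof.* Given $\theta\in\Theta$, density provides $j_n\le n$ with $\theta_{j_n}\to\theta$. Lemma 3, applied to near-optimal $Q$, gives $\liminf\psi_n\ge\nu_\infty(\theta,c)$. Hence $\liminf\psi_n\ge L_\infty(c)$.

For $c=0$ the reverse inequality follows from $\psi_n\le\mu^o$. For $c>0$, fix $0<c'<c$ and an integer $k\ge c'$. For each $j$, choose $(\hat q_j,\hat g_j)\in\mathcal B_k$ attaining the minimum in (7) at $(\theta_j,c')$. Put $q_j=\gamma_j\hat q_j$ and $g_j=c'\gamma_j\hat g_j$. Since $\mathcal B_k$ is finite, (8) gives, uniformly in $j$ and for all large $n$,
$$\sum_{i\le n}\|g_j/U_i\|\le c'\gamma_jn\,(1+o(1))\le\alpha_n\gamma_j .$$
Lemma 2 now gives $\limsup\psi_n\le L_\infty(c')+1/k$.

Let $k\to\infty$ and then $c'\uparrow c$. For finite $c$, continuity of $L_\infty$ finishes the proof. For $c=\infty$, take any $a>L_\infty(\infty)$. The open sets $\{\theta:\nu_\infty(\theta,c')<a\}$ increase with $c'$ and cover the compact set $\Theta$. Thus $L_\infty(c')\le a$ for large $c'$. ∎

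### B. $\mathcal H_2$ Case

**Theorem 5.** *Under Assumption 2, with probability one, every sequence with $\alpha_n/n\to c\in[0,\infty)$ satisfies*
$$\lim_{n\to\infty}\psi_{2,n}=L_2(c).$$
*For a nonsingular population this also holds with $c=\infty$.*

*Proof.* Every sequence of feasible $Q$ satisfies
$$\liminf_n\ \min_{j\le n}\big(\|\Psi_j\|_2-\nu_2(\theta_j,c)\big)\ge0 .$$
Otherwise, by compactness, there would be $\varepsilon>0$ and a subsequence with $\theta_{j_n}\to\theta$ and $\|\Psi_{j_n}\|_2\le\nu_2(\theta_{j_n},c)-\varepsilon$. Upper semicontinuity of $\nu_2(\cdot,c)$ would then contradict Lemma 3. Taking root mean squares and using (8) gives $\liminf\psi_{2,n}\ge L_2(c)$.

For $c=0$, the upper bound is $\psi_{2,n}\le\mu_{2,n}$. For $c>0$, the construction in Theorem 4 with $p=2$ gives, for large $n$,
$$\psi_{2,n}^2\le\frac1n\sum_{j\le n}\big(\nu_2(\theta_j,c')+1/k\big)^2 .$$
Let $n\to\infty$, then $k\to\infty$, and then $c'\uparrow c$, using (8) and dominated convergence. ∎

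Theorem 2 concerns all choices of $H_i$ and $V_i$ at once. The limit formulas give a dichotomy for each individual population.

**Corollary 1.** *Suppose Assumption 2 holds and the population is nonsingular. For each of the two norms, exactly one of the following holds.*

*(i) $L_p(c)<L_p(0)$ for all $c>0$. Almost surely, selfish control is asymptotically optimal if and only if $\alpha=o(n)$.*

*(ii) $L_p$ is constant. Almost surely, selfish control is asymptotically optimal for every sequence $\alpha$.*

*Case (ii) holds if the diagonal bounds are inactive, meaning that $\nu_p(\theta,0)=\inf_{q\in\mathcal H_\infty}\|H-UqV\|_p$ on $\Theta$.*

*Proof.* Problem (6) is jointly convex in $(q,g,c)$, so $L_p$ is convex and nonincreasing. If $L_p(c)=L_p(0)$ for one $c>0$, it is therefore constant. The optimal cost is nonincreasing in $\alpha$. In case (i), Theorems 4 and 5 give optimality for $\alpha=o(n)$, and any other sequence exceeds some $\varepsilon n$ infinitely often, so its lower limiting cost is at most $L_p(\varepsilon)$. In case (ii), compare with $\alpha=\infty$.

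For the last claim, let $N(g)<\infty$. The types for which $g/U$ is stable have full measure, and $\|g/U\|\le\|g\|/\delta$ for each of them. By (F1) they form a closed set, which must be $\Theta$. Thus $Uq-g=U(q-g/U)$ for every type, and (6) cannot fall below the unconstrained individual optimum. ∎

## IV. 2-Block Problems

Now let the cost penalize $Q$ as well:
$$\tilde\psi_{p,n}=\inf_{Q\in\mathcal Q^\alpha}\left\|\begin{bmatrix}\Psi\\Q\end{bmatrix}\right\|_p,\qquad\tilde\mu_{p,n}=\inf_{Q\in\mathcal Q^0}\left\|\begin{bmatrix}\Phi\\Q\end{bmatrix}\right\|_p .$$
Both are divided by $\sqrt n$ when $p=2$. In [1], their difference is shown to vanish for $\alpha=o(\sqrt n)$. For $p=\infty$ the cost itself bounds $\|Q\|$, so convergence is also to be expected from the bounded case described in [1, Sec. I]. Lemma 1 gives the exact worst-case ratio in both norms.

**Theorem 6.** *Under Assumption 1, for $p\in\{2,\infty\}$, $n\ge2$ and every $\alpha\in[0,\infty]$,*
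$$\sqrt{\frac{n-1}{n+\kappa^2}}\;\tilde\mu_{p,n}\le\tilde\psi_{p,n}\le\tilde\mu_{p,n}.$$
*No larger factor depending only on $n$ and $\kappa$ is valid.*

*Proof.* The upper bound follows from $\|\mathbf T\|=1$. For the lower bound, let $\rho_j^2=\sum_{i\ne j}|Q_{ij}|^2$, so that $|\bar g_jV_j|\le\kappa\rho_j/\sqrt{n-1}$. By (1) and the Cauchy–Schwarz inequality,
$$|\Phi_{jj}|^2\le\frac{(\sqrt n\,|\Psi_j|+\kappa\rho_j)^2}{n-1}\le\frac{n+\kappa^2}{n-1}\big(|\Psi_j|^2+\rho_j^2\big).$$
Therefore
$$|\Phi_{jj}|^2+|Q_{jj}|^2\le\frac{n+\kappa^2}{n-1}\Big(|\Psi_j|^2+\sum_i|Q_{ij}|^2\Big).$$
For $p=\infty$, take suprema over frequency and $j$. For $p=2$, integrate and average over $j$. The diagonal part of $Q$ lies in $\mathcal Q^0$, so the bound follows.

For sharpness, take $\alpha=\infty$, $U_i=\gamma_u$, $V_i=\gamma_v$, $H_1=1$, and $H_i=0$ for $i>1$. Let $Q_{i1}=-\kappa/(n+\kappa^2)$ for $i>1$, with all other entries zero. By (1), the unscaled squared cost is $(n-1)/(n+\kappa^2)$ in both norms. The unscaled value of $\tilde\mu_{p,n}$ tends to $1$ as $\gamma_1\to0$. ∎

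## V. Case Study

We evaluate Theorem 4 for the agent dynamics simulated in [1], keeping the single disturbance $w_i$:
$$x_{i1}(k+1)=x_{i1}(k)+x_{i2}(k),\qquad x_{i2}(k+1)=a_ix_{i2}(k)+w_i(k)+b_iu_i(k).$$
We take $z_i=x_{i1}$ and $y_i=-x_{i1}$. The parameters are independent and uniform, with $a_i\in[0.5,1.5]$ and $b_i\in[0.8,1.2]$. We set $\gamma_i=0.1$. The performance channel differs from that of [1], so the numerical values are not comparable with those reported there.

Let $\sigma_i=1+a_i$ and
$$D_i=(1-\lambda)(1-a_i\lambda),\quad U_i=b_i\lambda^2,\quad Y_i=1+\sigma_i\lambda,\quad X_i=\frac{\sigma_i^2-a_i-a_i\sigma_i\lambda}{b_i}.$$
Then $D_iY_i+U_iX_i=1$. The controllers $K=(X+DQ)(Y-UQ)^{-1}$ give $H_i=\lambda^2Y_i$ and $V_i=\lambda^2$. Assumption 2 holds, and the population is nonsingular.

Here $N(g)$ is finite exactly when $\lambda^2$ divides $g$. In that case $N(g)=\|g\|/h$, where $h=0.4/\ln1.5\approx0.9865$ is the harmonic mean of $b$. Problem (6) becomes
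$$\nu_\infty(\theta,c)=\inf_{\|x\|\le t}\|1+\sigma\lambda-\lambda^2x\|,\qquad t=0.1\,(b+hc).$$
Thus coupling acts as an increase of each actuator gain from $b$ to $b+hc$.

The triangle inequality gives $\nu_\infty\ge1+\sigma-t$. For the constant $x=t$ and $\xi=\cos\omega$,
$$|1+\sigma\lambda-t\lambda^2|^2=\sigma^2+(1+t)^2+2\sigma(1-t)\xi-4t\xi^2 .$$
If $t\le\sigma/(\sigma+4)$, this is nondecreasing on $[-1,1]$ and has maximum $(1+\sigma-t)^2$. For $c\le1.5$ we have $t\le0.27<3/11\le\sigma/(\sigma+4)$. The worst type is then $a=1.5$, $b=0.8$, and
$$L_\infty(c)=3.42-0.1\,hc,\qquad0\le c\le1.5 .$$

For $c=\infty$, the function $x$ is unconstrained. By the Carathéodory–Fejér theorem [8], the least $\mathcal H_\infty$ norm of a function with initial coefficients $1,\sigma$ is the spectral norm of $\begin{bmatrix}1&0\\\sigma&1\end{bmatrix}$. This equals $(\sigma+\sqrt{\sigma^2+4})/2$, so $L_\infty(\infty)=(5+\sqrt{41})/4$.

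**Table I.** Almost sure limit of the optimal $\mathcal H_\infty$ cost. The selfish limit is $3.420$.

| $\alpha$ | $o(n)$, e.g. $n^{0.6}$ | $n/2$ | $n$ | $3n/2$ | $\alpha/n\to\infty$ |
|---|---|---|---|---|---|
| $\lim\psi_n$ | 3.420 | 3.371 | 3.321 | 3.272 | 2.851 |

The growing costs observed in [1] at the exponent $0.6$ do not conflict with these results. The controllers tested there are random modifications of the selfish one, so their costs only bound the optimum from above.

## VI. Concluding Remarks

For uniformly bounded agents with scalar signals, selfish control is asymptotically $\mathcal H_\infty$ optimal whenever $\alpha=o(n)$, and this rate is sharp. Rigidity of the actuation factors is exactly the condition under which dominance can be dropped for all choices of the other factors. For independent samples from a compactly supported law, the scalar problem (6) gives the limiting $\mathcal H_\infty$ and $\mathcal H_2$ costs at every linear rate, and at superlinear rates for nonsingular populations. We have not determined the superlinear limit for general populations whose factors vanish on the unit circle.
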